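\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Kx}{\mathcal{K}^{\circ}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Cascaded Group Testing on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded group testing, a test is an ordered list of items and reveals the first defective one. McMorrow, Karamchandani and Jaggi showed that if every ordering is allowed, then the number of tests needed for small error does not depend on the population size. In network tomography, which motivates the model, the items are links and a test must follow the network. We show that the independence persists in \emph{every} connected undirected network, when tests are walks from a single monitor that may revisit links. With $k$ defective links, $\lceil 4^k\log(2/\delta)\rceil$ non-adaptive tests find, with probability $1-\delta$, all those that any test could return. With binary outcomes, linearly many tests can be needed even for $k=1$. The base $4$ is optimal: with $m$ stages, the worst case over networks is $\Theta((m+\log(1/\delta))4^{k/m})$ tests whenever $k>3m$ and $\delta\le1/4$. For $\lambda$-edge-connected networks and fixed $\delta$, the non-adaptive worst case is $k^{\lfloor\rho\rfloor}$, up to a logarithmic factor, when $2k/\lambda$ tends to a non-integer $\rho>1$. In particular, the threshold for recovery with $O(k\log k)$ tests lies at $\lambda=(1+o(1))k$.
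\end{abstract}

\section{Introduction}
Group testing asks how few pooled tests can identify a set $\cK$ of $k$ defective items among $n$ \cite{dorfman}. In the \emph{classical} model, a test reports only whether its pool contains a defective. Each test then yields one bit, so the number of tests must grow with $n$ even if a small error probability is allowed. See \cite{survey} for a survey.

In the \emph{cascaded} model of Mirza, Karamchandani and Balachandran \cite{mirza}, the pool is ordered and the test reports its first defective item. They showed that $k$ fully adaptive tests suffice, whereas the size of a non-adaptive zero-error design grows with $n$ once $k\ge3$. McMorrow, Karamchandani and Jaggi \cite{mkj} found that allowing an error probability $\delta$ removes the dependence on $n$. For any prior on $\cK$, they showed that $k\log(k/\delta)$ uniformly random permutations of the items suffice, and that with $m$ stages $\log k$ can be replaced by an $m$-fold iterated logarithm.

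The first application given in both papers is network tomography: the items are the links of a network, and a probe reports the first congested link on its route. However, a route cannot visit links in an arbitrary order, and the designs of \cite{mirza,mkj} do not take this into account.

For classical tests, this issue is the subject of \emph{graph-constrained} group testing, in which each pool must be the set of links of a walk. The main non-adaptive results include the following.
\begin{itemize}
\item Harvey et al.\ \cite{harvey} showed that a path with $n$ links requires $\Omega(n)$ tests, already for $k=1$. They also gave designs of size $O(k^3\log n)$, built from edge-disjoint spanning trees, when the edge connectivity exceeds roughly $2k$.
\item Cheraghchi et al.\ \cite{ckms} used random walks in nearly regular graphs whose degree is large compared with $k$ and the mixing time.
\item Spang and Wootters \cite{sw} used random subgraphs to obtain $O(k^2\log(n/k))$ tests in graphs with edge expansion $\Omega(k)$.
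\end{itemize}
Adaptive classical tests are treated in \cite{kz}. Each of the positive results above assumes a well-connected network, and the path shows that some assumption is unavoidable.

In this work we ask whether the population independence found in \cite{mkj} survives the constraint that tests be walks. We show that it does, with no assumption on the topology. We then determine the worst-case cost of the constraint in terms of $k$, the error probability, the number of stages and the edge connectivity.

Our main lemma concerns routes that are chosen without knowing the faults and still avoid them. For a single fault, the independent spanning trees of Itai and Rodeh \cite{ir} provide such routes. For several faults, replacement path coverings \cite{wy,bccs} do so at a cost that grows with the length of the route. We are not aware of earlier work on graph-constrained cascaded tests.

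\section{Contributions}
\begin{itemize}
\item We show that in every connected undirected network, $\lceil4^k\log(2/\delta)\rceil$ random depth-first searches find, with probability $1-\delta$, all defective links that are exposed to the monitor.
\item We determine the worst-case number of tests with $m$ stages up to an absolute constant. It is $\Theta((m+\log(1/\delta))4^{k/m})$ for $k>3m$ and $\delta\le1/4$. This includes the non-adaptive case $m=1$.
\item For $\lambda$-edge-connected networks with $\lambda\le2k$, we give non-adaptive upper and lower bounds with the same exponent $\lfloor2k/\lambda\rfloor$. For fixed $\epsilon$ and $\delta$, the unconstrained bound $O(k\log k)$ holds if $\lambda\ge(1+\epsilon)k$, while some networks need $\Omega(k^2)$ tests if $\lambda\le(1-\epsilon)k$.
\end{itemize}

\section{Problem Setup}
A \emph{network} is a finite connected undirected graph $G=(V,E)$ with a distinguished node $s$, called the \emph{monitor}. Loops and parallel links are allowed. The items are the $n=|E|$ links, and $\cK\subseteq E$ is the defective set. The network is known to the designer. Logarithms are natural unless a base is shown.

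A \emph{test} is a walk that starts at $s$. As in \cite{harvey,ckms,sw}, it may revisit nodes and links, and we place no limit on its length. A test orders its links by the time of their first crossing. Its outcome is the first defective link in this order, or $0$ if there is none. If $G$ is a star centered at $s$, then every ordering is available and we recover the model of \cite{mirza,mkj}.

A defective link is \emph{exposed} if one of its ends is connected to $s$ in $G-\cK$. We write $\Kx$ for the set of exposed defective links. These are exactly the links that some test can return, and $\cK$ and $\Kx$ give the same outcome in every test. The goal is therefore to recover $\Kx$. If $G-\cK$ is connected, then $\Kx=\cK$.

\begin{example}
Let $G$ be a cycle with links $e_1,\dots,e_n$, numbered consecutively from $s$, and let $\cK=\{e_1,e_2\}$. Both links are exposed, but a test returns $e_2$ only if it goes the long way round. A simple random walk does so with probability $1/n$, so a design made of random walks needs $\Omega(n)$ tests.
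\end{example}

An \emph{$m$-stage design} performs its tests in $m$ batches and may be randomized. The size and contents of a batch may depend on earlier outcomes, but the total number of tests never exceeds $T$. A decoder maps the tests and their outcomes to an estimate $\hat\cK$.

\noindent{\bf Achievability.} We call $T$ \emph{achievable} on a network if some design and decoder satisfy $\bP(\hat\cK\ne\Kx)\le\delta$ for every $\cK$ of size $k$. The guarantee then holds under any prior, as in \cite{mkj}.

\noindent{\bf Worst-Case Number of Tests.} Let $T_m(k,\delta)$ be the least $T$ that is achievable with $m$ stages on every network. Let $T^{\lambda}(k,\delta)$ be the least $T$ that is achievable with one stage on every $\lambda$-edge-connected network. Networks of all sizes are included, so it is not clear in advance that $T_1(k,\delta)$ is finite.

\section{Main Results}
The first subsection makes no assumption on the network. The second describes the effect of edge connectivity. Throughout, $k$, $m$ and $\lambda$ are positive integers and $\delta\in(0,1)$.

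\subsection{Results for Arbitrary Networks}
\begin{theorem}[Non-Adaptive Recovery]\label{thm:na}
Let $T=\lceil4^k\log(2/\delta)\rceil$. Every network has a non-adaptive design with $T$ tests and a decoder such that, for a defective set $\cK$ of any size, $\hat\cK\subseteq\Kx$ always holds and
\[
\bP\big(|\hat\cK|<\min\{k,|\Kx|\}\big)\le\delta .
\]
In particular, $T_1(k,\delta)\le T$. Each test crosses every link once in each direction and can be sampled in time $O(n)$.
\end{theorem}

\begin{theorem}[Recovery with a Limited Number of Stages]\label{thm:ms}
For all $k$, $m$ and $\delta$,
\[
T_m(k,\delta)\le33\big(m+\log(1/\delta)\big)4^{k/m}.
\]
\end{theorem}

\begin{theorem}[Matching Lower Bounds]\label{thm:lb}
\leavevmode
\begin{enumerate}
\item[(i)] If $k\ge2$, then $T_1(k,\delta)\ge(1-2\delta)4^{k-2}$.
\item[(ii)] There is an absolute constant $c>0$ such that, if $k>3m$ and $\delta\le1/4$, then
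\[
T_m(k,\delta)\ge c\big(m+\log(1/\delta)\big)4^{k/m}.
\]
\end{enumerate}
Both bounds hold even under the promise that $\Kx=\cK$.
\end{theorem}

These results compare with earlier work as follows.
\begin{itemize}
\item For fixed $k$ and $\delta$, a constant number of non-adaptive cascaded tests suffices on every network. Classical tests need $\Omega(n)$ on a path, even with small error: for $k=1$, any $T$ subpaths produce at most $2T+1$ outcome patterns.
\item For fixed $\delta\le1/4$, the graph constraint raises the worst-case cost from the $O(k\log k)$ of \cite{mkj} to $\Theta(4^k)$.
\item Adaptivity is much more valuable than in \cite{mkj}. For fixed $\delta\le1/4$, a polynomial number of tests on every network takes $\Theta(k/\log k)$ stages, and $O(k)$ tests take $\Theta(k)$ stages.
\end{itemize}

\begin{remark}[Zero Error]
Take $\delta=\frac12(n+1)^{-k}$ in Theorem~\ref{thm:na} and apply a union bound. Every network then has a fixed list of $O(k4^k\log(n+1))$ tests that recovers $\Kx$ for all $\cK$ of size at most $k$.
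\end{remark}

\subsection{Results for Well-Connected Networks}
A network of edge connectivity above $2k$ is also $2k$-edge-connected, so we state the bounds for $\lambda\le2k$. Write
\begin{equation}\label{eq:h}
2k/\lambda=h+\theta,\qquad h\in\{1,2,\dots\},\quad\theta\in[0,1).
\end{equation}

\begin{theorem}[Non-Adaptive Recovery]\label{thm:cu}
If $\lambda\le2k$, then
\[
T^\lambda(k,\delta)\le\Big\lceil\frac{288}{1-\theta}\,(96\lambda)^h\log(k/\delta)\Big\rceil .
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:cl}
If $\lambda\le2k$, then
\[
T^\lambda(k,\delta)\ge(1-\delta)\max\{\theta,2/\lambda\}\,(\lambda/2)^h .
\]
This holds even under the promise that $G-\cK$ is connected.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\delta,\epsilon\in(0,1)$ and let $k\to\infty$.
\begin{enumerate}
\item[(i)] If $2k/\lambda$ tends to a non-integer $\rho>1$, then $T^\lambda(k,\delta)$ is $\Omega(k^{\lfloor\rho\rfloor})$ and $O(k^{\lfloor\rho\rfloor}\log k)$.
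\item[(ii)] If $\lambda\ge(1+\epsilon)k$, then $T^\lambda(k,\delta)=O(k\log k)$. If $\lambda\le(1-\epsilon)k$, then $T^\lambda(k,\delta)=\Omega(k^2)$.
\item[(iii)] If $\lambda\to\infty$ and $\lambda=o(k)$, then $T^\lambda(k,\delta)=\lambda^{(2+o(1))k/\lambda}$.
\end{enumerate}
\end{corollary}

Edge connectivity $k+1$ is what a network needs in order to stay connected after any $k$ failures. By (ii), a constant-factor margin above this already gives the unconstrained order of \cite{mkj}. The factor $\log k$ in (i) also separates the upper and lower bounds in \cite{mkj}.

\begin{remark}[Simple Graphs]
Loops and parallel links are not essential to the lower bounds. Replace each node by a large clique of links that are never defective, and attach the original link ends at distinct nodes of the clique. The new graph is simple and remains $\lambda$-edge-connected. Contracting the cliques turns each of its tests into a test on the original network with the same outcome.
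\end{remark}

\section{Proofs}
In every upper bound, $\hat\cK$ is the set of nonzero outcomes, as in \cite{mirza,mkj}. Thus $\hat\cK\subseteq\Kx$.

In every lower bound, we choose a network and a prior on $\cK$. By averaging, we may take the design and decoder to be deterministic. We may also assume that each test crosses every link, because the outcome of an extended walk determines the outcome of the original one.

\medskip
\noindent{\bf\underline{Proofs of Theorems \ref{thm:na}--\ref{thm:lb}}}
\medskip

\noindent We first describe the random test used in the upper bounds. Form a graph $G'$ by replacing each node $v$ of $G$ by a path with one node for each link end at $v$. Attach each link to the two nodes representing its ends. Extend the path of $s$ by one further node $r$. Then $G'$ is loopless, its maximum degree is at most $3$, and $r$ has degree at most $1$.

Run the following depth-first search from $r$. On reaching a node for the first time, put its edges, other than the one just used, in uniformly random order. Take these edges in turn, ignoring any that has already been crossed. Cross the edge, search recursively if its other end is new, and cross back.

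Contracting the paths turns this search into a walk in $G$ that starts at $s$ and crosses each link once in each direction. We call it a \emph{DFS test}. Its distribution does not depend on $k$ or $\cK$.

\begin{lemma}\label{lem:dfs}
Let $F\subseteq E$, and let $e\in E\setminus F$ have an end that is connected to $s$ in $G-F$. A DFS test crosses $e$ before every link of $F$ with probability at least $4^{-|F|}$.
\end{lemma}

\begin{IEEEproof}
We first prove a claim. Let $H$ be a loopless graph of maximum degree at most $3$, and let $r$ be a node of degree at most $2$. Let $X\not\ni r$ be a set of nodes of degree $1$, and let $u\notin X$ be connected to $r$. Then the search from $r$ visits $u$ before every node of $X$ with probability at least $2^{-|X|}$.

We use induction on the number of nodes, and may assume that $H$ is connected and $u\ne r$. The graph $H-r$ has at most two components. Let $H_1$ be the one containing $u$. No neighbor $z$ of $r$ in $H_1$ belongs to $X$, since otherwise $H_1=\{z\}$ and $u=z$. Such a neighbor has degree at most $2$ in $H_1$. Once the search enters $H_1$ at $z$, it behaves as the search on $H_1$ from $z$, apart from a possible step to $r$ and back. So the induction hypothesis applies from that moment.

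If $X\subseteq H_1$, the search enters $H_1$ before meeting $X$, and the claim follows. Otherwise $H-r$ has two components and $|X\cap H_1|\le|X|-1$. The search enters $H_1$ first with probability $1/2$, and so succeeds with probability at least $\frac12\,2^{-(|X|-1)}$. This proves the claim.

Now obtain $H$ from $G'$ by cutting each link of $F\cup\{e\}$ into two pendant edges, each ending in a new node of degree $1$. Let $X$ consist of the $2|F|$ new nodes arising from $F$. By hypothesis, one of the two new nodes arising from $e$ is connected to $r$ in $H$. Call it $u$.

With the same random orders, the searches on $G'$ and $H$ agree until a link of $F\cup\{e\}$ is first crossed. In $H$, this is the first visit to a new node. If $u$ is visited before $X$, then the first new node visited arises from $e$. By the claim, this has probability at least $2^{-2|F|}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:na} (Non-Adaptive Recovery)}
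As in \cite{mkj}, we face a coupon collector's problem. The point is that only links that have \emph{already been found} act as obstacles.

\begin{lemma}\label{lem:coupon}
If $1\le j\le|\Kx|$, then $t$ independent DFS tests return fewer than $j$ distinct links with probability at most $\frac32\exp(-t4^{-j})$.
\end{lemma}

\begin{IEEEproof}
Reveal the outcomes one at a time. Suppose that the set $F$ of links returned so far has size $i<j$, and pick $e\in\Kx\setminus F$. If the next test crosses $e$ before every link of $F$, then its outcome is new. By Lemma~\ref{lem:dfs}, this has probability at least $4^{-i}$.

The number $S$ of tests needed to see $j$ links is therefore stochastically dominated by a sum of independent geometric variables with parameters $4^{-i}$, $0\le i<j$. A geometric variable $S'$ with parameter $p>q$ has $\bE(1-q)^{-S'}=(1-q/p)^{-1}$. Taking $q=4^{-j}$ gives
\[
\bE(1-q)^{-S}\le\prod_{i=1}^{j}\frac1{1-4^{-i}}\le\frac{1}{1-1/3}=\frac32 .
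\]
By Markov's inequality, $\bP(S>t)\le\frac32(1-q)^t\le\frac32e^{-qt}$.
\end{IEEEproof}

Theorem~\ref{thm:na} is trivial if $\Kx=\emptyset$, and otherwise follows on taking $j=\min\{k,|\Kx|\}$.

\subsection{Proof of Theorem \ref{thm:ms} (Recovery with a Limited Number of Stages)}
Set $a=\lceil k/m\rceil$, $\gamma=2+\frac2m\log(1/\delta)$ and $t=\lceil\gamma4^{a+1}\rceil$. In each stage, delete the links found so far and run $t$ independent DFS tests on the component of $s$. The exposed defective links of this smaller network are exactly the links of $\Kx$ not yet found. Since $4^{a+1}\le16\cdot4^{k/m}$, the total $mt$ is within the stated bound.

Let $N_\ell$ be the number of links found in stage $\ell$, with the convention that $N_\ell=\infty$ if all of $\Kx$ is known after that stage. Put $D_\ell=\max\{0,a+1-N_\ell\}$. Conditionally on the earlier stages, Lemma~\ref{lem:coupon} gives $\bP(N_\ell<j)\le\frac32\exp(-t4^{-j})$ for every $j\ge1$. Hence, for $i\ge1$,
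\[
\bP(D_\ell\ge i)\le\tfrac32\exp(-\gamma4^{i-1})\le\tfrac32e^{-\gamma i}.
\]
As $\gamma\ge2$, the conditional expectation of $e^{\gamma D_\ell/2}$ is at most $1+\frac32\sum_{i\ge1}e^{-i}<2$.

If $\hat\cK\ne\Kx$, then $\sum_\ell N_\ell<k\le ma$, and so $\sum_\ell D_\ell>m$. By Markov's inequality, this has probability at most $2^me^{-\gamma m/2}\le\delta$.

\subsection{Proof of Theorem \ref{thm:lb} (Matching Lower Bounds)}
We build a network in which each defective link forces a test to guess one of four options correctly.

\smallskip
\noindent{\bf The maze.} Fix an integer $L\ge0$. A \emph{wire} is a graph with a start node, a finish node and a list of \emph{main links}. A wire of height $0$ is a single main link $g_0$ joining its start to its finish. A wire of height $j\ge1$ has nodes
\[
y_0,\ x_1,y_1,\ \dots,\ x_{L+1},y_{L+1},\ x_{L+2},
\]
with start $y_0$, finish $x_{L+2}$ and main links $g_i=y_ix_{i+1}$ for $0\le i\le L+1$. For each $1\le i\le L+1$, it also contains two wires of height $j-1$ that start at $y_i$, finish at $x_i$, and otherwise consist of new nodes. These two wires form its $i$th \emph{diamond}. Note that they point backwards, from $y_i$ to $x_i$. Within a wire, every main link separates the start from the finish. We write $g_i(W)$ to indicate the wire $W$ that is meant.

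The \emph{maze} is a wire of height $L+1$, and its start is the \emph{entrance}. A \emph{word} $w=(w_1,\dots,w_L)$ has letters in the four-element alphabet $\{1,2\}\times\{\text{skip},\text{turn}\}$. It determines links $c_0,\dots,c_L$ and $f_1,\dots,f_{L+1}$ as follows.

Let $c_0$ be the main link $g_0$ of the maze. Suppose that $c_{d-1}=g_{i-1}(W)$, where $1\le d\le L$. We call the $i$th diamond of $W$ the \emph{$d$th diamond of $w$}. It depends only on $w_1,\dots,w_{d-1}$. The first coordinate of $w_d$ selects one of its two wires, which we call $B$, and we call the other $A$. Set
\[
(c_d,f_d)=\begin{cases}
\big(g_i(W),\,g_0(B)\big)&\text{if $w_d$ is a skip},\\
\big(g_0(B),\,g_i(W)\big)&\text{if $w_d$ is a turn}.
\end{cases}
\]
Thus the three links at $y_i$ are $g_0(A)$, $c_d$ and $f_d$. Finally, if $c_L=g_{i-1}(W)$, set $f_{L+1}=g_i(W)$ and let the \emph{exit} $u_w$ be the node $x_i$ of $W$. These definitions are valid because, after $d\le L$ letters, the current wire has height at least $L+1-d$ and the index $i$ is at most $d+1$.

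The defective links of the maze will be $F_w=\{f_1,\dots,f_{L+1}\}$, which are distinct. The wires $A$ above contain none of them, and neither does the diamond that follows $c_L$. Hence the route that alternates between the links $c_d$ and the wires $A$ reaches $u_w$ and avoids $F_w$, and every link of $F_w$ has an end reachable from the entrance.

We use mazes inside larger networks. The monitor is the entrance or lies in a subnetwork attached there, and further subnetworks are attached at the exits. These subnetworks are disjoint and meet the maze only at their attachment nodes.

Say that a test \emph{passes level $d$} if it crosses $c_d$ before every link of $F_w$. The \emph{guess} of a test at the $i$th diamond of a wire $W$ is the following letter. It selects the wire $B$ of the diamond that contains the last, in the order of the test, of the main links of the two wires. It is a skip if $g_i(W)$ precedes $g_0(B)$, and a turn otherwise. The guess depends only on the test and the diamond. For $0\le d\le L$, let $\nu(d)$ be the index of the first turn after position $d$, or $L+1$ if there is none.

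\begin{lemma}\label{lem:maze}
Let $0\le d\le L$.
\begin{enumerate}
\item[(a)] If a test does not pass level $d$, then the first link of $F_w$ that it crosses is one of $f_1,\dots,f_{\nu(d)}$, and this link precedes every link of the subnetwork at $u_w$.
\item[(b)] If a test passes level $d$, then its guesses at the first $d$ diamonds of $w$ are $w_1,\dots,w_d$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $c_d=g_{p-1}(W')$. By construction, $f_{\nu(d)}=g_q(W')$ for some $q\ge p$. Let $Z_d$ consist of the nodes of diamonds $p,\dots,q$ of $W'$, together with all subnetworks attached at exits among them. Then $s\notin Z_d$, and the only links leaving $Z_d$ are $c_d$ and $f_{\nu(d)}$. Moreover, $Z_d$ contains $u_w$, both ends of $c_{d'}$ for $d'>d$, and both ends of $f_{d'}$ for $d'>\nu(d)$.

A test that does not pass level $d$ stays outside $Z_d$ until it crosses a link of $F_w$. This gives (a).

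For (b), suppose that the test passes level $d\ge1$. It also passes level $d-1$, because $c_d$ lies inside $Z_{d-1}$. By induction, it suffices to check the guess at the $d$th diamond. Let $A$, $B$, $x_i$ and $y_i$ be as in the definition of $c_d$.

The end of $c_d$ outside $Z_d$ is $y_i$, so the test visits $y_i$ before crossing $c_d$. Its first arrival at $y_i$ uses neither $c_d$ nor $f_d$, and so uses $g_0(A)$. The test must therefore have gone through $A$ from $x_i$ to $y_i$. Hence all main links of $A$ precede $c_d$.

On the other hand, $B$ has a main link in $F_w$, namely $f_d$ for a skip and $f_{\nu(d)}$ for a turn. This link comes after $c_d$, so the guess selects $B$. Since $c_d$ precedes $f_d$, the second coordinate of the guess is also correct.
\end{IEEEproof}

From now on, $w$ is uniformly random. Given any prefix of $w$, a fixed test guesses the next $j$ letters correctly with probability $4^{-j}$. In particular, it passes level $L$ with probability at most $4^{-L}$.

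\smallskip
\noindent{\bf Proof of (i).} Take $L=k-2$, put the monitor at the entrance, and attach two loops at each exit. Let $\cK$ consist of $F_w$ and a uniformly random one of the two loops at $u_w$. With probability at least $1-T4^{-L}$, no test passes level $L$. By Lemma~\ref{lem:maze}(a), the outcomes then do not depend on the choice of loop. Hence $\delta\ge\frac12(1-T4^{-L})$, which proves (i).

\smallskip
\noindent{\bf The term $m4^{k/m}$ in (ii).} Let $T=T_m(k,\delta)$. On a star with $N$ links there are at most $(N+1)^T$ outcome sequences, so $(N+1)^T\ge(1-\delta)\binom Nk$. Letting $N\to\infty$ gives $T\ge k\ge m$.

Now use the network and prior of part (i). Add one test to each stage, so that the stage sizes $t_\ell$ satisfy $t_\ell\ge1$ and $\sum_\ell t_\ell\le T+m$. We define stopping times $0=\tau_0\le\dots\le\tau_m\le L+1$ for the sequence of letters. They have the property that, if $\tau_\ell\le L$, the outcomes of the first $\ell$ stages are determined by $w_1,\dots,w_{\tau_\ell}$.

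If $\tau_{\ell-1}=L+1$, put $\tau_\ell=L+1$. Otherwise, the tests of stage $\ell$ are determined by $w_1,\dots,w_{\tau_{\ell-1}}$. Let $\sigma_\ell$ be the least $d\le L$ such that each of these tests guesses at least one of $w_{\tau_{\ell-1}+1},\dots,w_d$ wrongly, and put $\tau_\ell=\nu(\sigma_\ell)$. If there is no such $d$, put $\sigma_\ell=\tau_\ell=L+1$. When $\tau_\ell\le L$, no test of the stage passes level $\sigma_\ell$, by Lemma~\ref{lem:maze}(b). By Lemma~\ref{lem:maze}(a), each test then returns the first of $f_1,\dots,f_{\tau_\ell}$ that it crosses. This gives the required property.

Condition on the letters up to $\tau_{\ell-1}\le L$. A union bound gives $\bP(\sigma_\ell-\tau_{\ell-1}>j)\le t_\ell4^{-j}$. With $j_\ell=\lceil\log_4t_\ell\rceil$ and $x_+=\max\{x,0\}$, it follows that
\[
\bE(\sigma_\ell-\tau_{\ell-1}-j_\ell)_+\le\sum_{j\ge j_\ell}t_\ell4^{-j}\le\frac43 .
\]
Each letter is a turn with probability $1/2$, so $\bE(\tau_\ell-\sigma_\ell)\le2$. Thus $\sum_\ell(\tau_\ell-\tau_{\ell-1}-j_\ell)_+$ has mean at most $10m/3$, and is at most $10m$ with probability at least $2/3$. By concavity, $\sum_\ell j_\ell\le m+m\log_4(1+T/m)$. So with probability at least $2/3$,
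\begin{equation}\label{eq:tau}
\tau_m\le11m+m\log_4(1+T/m).
\end{equation}

The event $\{\tau_m\le L\}$ depends only on $w$, and on this event the outcomes do not depend on the choice of loop. If the right side of \eqref{eq:tau} were at most $L=k-2$, the error probability would thus be at least $1/3>\delta$. Hence $1+T/m>4^{k/m-13}$. Since $T\ge m$, we obtain
\begin{equation}\label{eq:first}
T\ge4^{-14}\,m\,4^{k/m}.
\end{equation}

\smallskip
\noindent{\bf The term $\log(1/\delta)4^{k/m}$ in (ii).} Now take
\[
L=\lfloor(k-1)/m\rfloor-3,\qquad N=2^{T+1}.
\]
Since $k>3m$, we have $L\ge0$. Also $k/m-4\le L\le k/m$, and $k'=k-m(L+3)$ is positive.

A \emph{comb} consists of a path $z_1,\dots,z_{N+1}$ with links $b_i=z_iz_{i+1}$, together with a link $a_i$ from $z_i$ to a new node, called a \emph{tip}, for each $i\le N$. A \emph{block} is a maze with a comb attached by $z_1$ at each exit. The network has $m$ layers of blocks. The first layer is one block with entrance $s$. Each tip in a layer before the last is the entrance of a new block in the next layer. Each tip in the last layer carries $k'+1$ loops.

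Choose $\cK$ layer by layer, starting with the first block. In the current block, choose a word $w$ and a pair $1\le j<i\le N$, independently and uniformly. Make $F_w$ defective, along with $a_j$ and $b_i$ in the comb at $u_w$. Call $a_i$ the \emph{gate} of this layer, and continue from its tip. At the final tip, make $k'$ uniformly chosen loops defective. Then $|\cK|=k$ and $\Kx=\cK$.

Call stage $\ell$ \emph{blocked} if each of its tests crosses a defective link before the gate of layer $\ell$. The choices in the first $\ell-1$ layers determine whether stages $1,\dots,\ell-1$ are all blocked. If they are, these choices also determine their outcomes, and hence the $t_\ell$ tests of stage $\ell$. Condition on such choices.

Let $D\le T$ be the number of tests of stage $\ell$ that pass level $L$ in the current maze of layer $\ell$. It depends only on the word $w$ of that layer, and $\bE D\le t_\ell4^{-L}$. By Lemma~\ref{lem:maze}(a), the other tests cross a defective link before the gate. Give each index $i\le N$ a signature in $\{0,1\}^D$ that records, for each of the $D$ tests, whether $a_i$ precedes $b_i$ in the comb at $u_w$.

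If the chosen indices $j<i$ have equal signatures, then the stage is blocked. Indeed, in each of the $D$ tests, either $b_i$ precedes $a_i$, or $a_j$ precedes $b_j$, which necessarily precedes $a_i$. By the Cauchy--Schwarz inequality, two independent uniform indices have equal signatures with probability at least $2^{-D}$. For distinct indices, the probability is therefore at least $2^{-D}-1/N\ge2^{-D-1}$. By Jensen's inequality, stage $\ell$ is blocked with conditional probability at least $2^{-1-t_\ell4^{-L}}$.

It follows that the expectation of
\[
\mathbf 1\{\text{stages }1,\dots,\ell\text{ are blocked}\}\cdot2^{\,\ell+(t_1+\dots+t_\ell)4^{-L}}
\]
is nondecreasing in $\ell$. Since $\sum_\ell t_\ell\le T$, all $m$ stages are blocked with probability at least $2^{-m-T4^{-L}}$. In that case, the outcomes do not depend on which of the $k'+1\ge2$ sets of loops was chosen. Hence $\delta\ge2^{-1-m-T4^{-L}}$, and so
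\[
4^{k/m-4}\log_2(1/\delta)\le T+2m4^{k/m}.
\]
Together with \eqref{eq:first}, this proves (ii).

\medskip
\noindent{\bf\underline{Proofs of Theorems \ref{thm:cu}--\ref{thm:cl} and Corollary \ref{cor}}}
\medskip

\noindent In a well-connected network, we run the DFS test on a sparse random subgraph that contains few defective links. The subgraph combines spanning tree packing, used for classical tests in \cite{harvey}, with independent sampling of links, used in \cite{sw}. Lemma~\ref{lem:dfs} is what allows us to tolerate the defective links that remain in it.

By the theorem of Nash-Williams and Tutte \cite{nw,tutte}, every $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees. Apply this to $G$ with every link doubled, and choose one of the trees uniformly. This gives a random spanning tree $\cT$ of $G$ that contains each link with probability at most $2/\lambda$. Independently, let $R_1,R_2,R_3$ each contain every link independently with probability $1/\lambda$. Put $R=R_1\cup R_2\cup R_3$ and $H=\cT\cup R$. Each test is a DFS test on a fresh sample of $H$.

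\subsection{Proof of Theorem \ref{thm:cu} (Non-Adaptive Recovery)}
Fix $e\in\Kx$. We bound from below the probability that one test returns $e$. By \eqref{eq:h}, $\bE|\cT\cap\cK|\le h+1$. By Markov's inequality, $|\cT\cap\cK|\le h+1$ holds with probability at least $1/(h+2)$. Condition on such a tree, so that $\cT-\cK$ has at most $h+2$ components.

Call a spanning subgraph of $G-\cK$ \emph{full} if it has the same components as $G-\cK$. Suppose that a spanning subgraph with $j$ components is not full. Then $j\ge2$, and at least $\lambda$ links of $G$ leave each component. So at least $j\lambda/2-k$ non-defective links join different components. This number is at least $\lambda/2$ for $j=h+2$, and equals $(1-\theta)\lambda/2$ for $j=h+1$.

Add the non-defective links of $R_1$, $R_2$ and $R_3$ to $\cT-\cK$ in turn.
\begin{itemize}
\item After $R_1$, the subgraph is full or has at most $h+1$ components, with probability at least $1-e^{-1/2}\ge1/3$.
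\item Given this, after $R_2$ it is full or has at most $h$ components, with probability at least $1-e^{-(1-\theta)/2}\ge(1-\theta)/3$.
\item Given this, some set of at most $h-1$ non-defective links makes it full. The set $R_3$ contains them with probability at least $\lambda^{1-h}$.
\end{itemize}
So the event $\cA$ that $H-\cK$ is full has conditional probability at least $(1-\theta)\lambda^{1-h}/9$.

Let $J=|(R\cap\cK)\setminus\{e\}|$. If $\cA$ holds and $e\in R_1$, then Lemma~\ref{lem:dfs} applies in $H$ with $F=(H\cap\cK)\setminus\{e\}$. The test then returns $e$ with probability at least $4^{-(h+1)-J}$.

Given $\cT$, the event $\cA$, the event $\{e\in R_1\}$ and the variable $J$ depend on disjoint sets of links, and so are independent. Also $\bE J\le3k/\lambda\le\frac32(h+1)$, so Jensen's inequality gives $\bE4^{-J}\ge8^{-(h+1)}$. Altogether, the test returns $e$ with probability at least
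\[
\frac1{h+2}\cdot\frac{(1-\theta)\lambda^{1-h}}{9}\cdot\frac1\lambda\cdot32^{-(h+1)}\ge\frac{1-\theta}{288(96\lambda)^h},
\]
where we used $h+2\le3^h$. Call the right side $p$. A union bound over $\Kx$ gives $\bP(\hat\cK\ne\Kx)\le k\exp(-pT)$, which is at most $\delta$ for the stated $T$.

\subsection{Proof of Theorem \ref{thm:cl} (Lower Bound)}
We use a chain of parallel links in which a test must guess each working link. Similar chains appear in lower bounds for failover routing in directed networks \cite{af}. Closing the chain into a cycle halves the number of defective links spent on each guess.

Let $T=T^\lambda(k,\delta)$. Take nodes $s=v_1,v_2,\dots,v_{h+1}$. For $i<h$, join $v_i$ to $v_{i+1}$ by a \emph{bundle} of $\lceil\lambda/2\rceil$ parallel links. If $h\ge2$, also join $v_h$ to $v_1$ by $\lfloor\lambda/2\rfloor$ \emph{closing} links. Join $v_h$ to $v_{h+1}$ by $N>2k$ \emph{final} links. Every cut contains two bundles, or one bundle and the closing links, or the final links. So the network is $\lambda$-edge-connected.

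Make all closing links defective. In each bundle, independently, make all links but a uniformly chosen one defective. For $h\ge2$, this uses
\[
(h-1)\big(\lceil\lambda/2\rceil-1\big)+\lfloor\lambda/2\rfloor\le\frac{h\lambda}2-\frac{h-1}2
\]
links, and for $h=1$ it uses none. As $k=(h+\theta)\lambda/2$, the number $b$ of defectives still to be placed satisfies $b\ge\max\{\theta\lambda/2,1\}$. Choose them uniformly among the final links. Then $G-\cK$ is connected.

A test returns a final link only if, in each of the $h-1$ bundles, the first link that it crosses is the working one. This has probability at most $(\lambda/2)^{1-h}$. By Markov's inequality, the probability that at least $b$ tests return final links is at most $T(\lambda/2)^{1-h}/b$.

There are $O(N^{b-1})$ outcome sequences with fewer than $b$ final links among their entries, where the constant depends only on $T$, $k$ and $\lambda$. Each sequence is decoded correctly for at most one $\cK$, and each $\cK$ has probability at most $\binom Nb^{-1}$. Therefore
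\[
1-\delta\le\frac{T(\lambda/2)^{1-h}}{b}+O(1/N).
\]
Letting $N\to\infty$ gives $T\ge(1-\delta)b(\lambda/2)^{h-1}$, as required.

\subsection{Proof of Corollary \ref{cor}}
In (i), we have $h=\lfloor\rho\rfloor$ for large $k$, $\lambda=\Theta(k)$, and $\theta$ is bounded away from $0$ and $1$. So Theorems~\ref{thm:cu} and~\ref{thm:cl} apply directly. For (ii), we may assume that $\epsilon<1/3$. Since $T^\lambda$ is nonincreasing in $\lambda$, it suffices to apply (i) with $\lambda=\lceil(1+\epsilon)k\rceil$ and with $\lambda=\lfloor(1-\epsilon)k\rfloor$. For (iii), note that $1-\theta\ge1/\lambda$ and $k\le h\lambda$. The two theorems then give $\log T^\lambda(k,\delta)=h\log\lambda+O(h+\log\lambda)$, and $h=(2+o(1))k/\lambda$.

\section{Conclusion}
We have shown that on every connected undirected network, small-error cascaded group testing finds the exposed defective links with a number of walks that does not depend on the size of the network. We determined the worst-case number up to a constant factor for $k>3m$ and $\delta\le1/4$, and located the edge connectivity at which the unconstrained bound $O(k\log k)$ returns.

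Two questions remain open here. First, Theorems~\ref{thm:cu} and~\ref{thm:cl} leave a polynomial gap when $2k/\lambda$ is very close to an integer. For example, at $\lambda=k+1$ they give only $\Omega(k)$ and $O(k^2\log k)$. Second, Lemma~\ref{lem:dfs} pays one coin flip for each end of a defective link, and so gives no size-independent bound for defective \emph{nodes} of unbounded degree. We do not know whether such a bound exists.

\end{document}
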